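# Two-armed Bandits: A Short Proof for Competing with Optimal Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Anava and Karnin showed that a two-armed bandit player can compete with the optimal sequence of actions without knowing the variation $\mathcal V_T$ of the environment. Their regret bound is $O(\log(T)T^{0.82}\mathcal V_T^{0.18}+\log(T)T^{0.771})$, with probability at least $1-10/T$. Later proofs of such guarantees use exploration bins, schedules over many time scales, or one bandit algorithm that tunes another.

We give a short proof that needs none of these and cites only the inequalities of Hoeffding–Azuma and Hölder. The player follows one arm, challenges it at random times, and drops a challenge as soon as its accumulated evidence stops being positive. A counting argument shows that this rule covers all time scales at once. The proof yields the stronger bound $O(\sqrt{T\log T}+T^{2/3}(\mathcal V_T\log T)^{1/3})$.

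## 1 Introduction

In a non-stationary bandit problem the mean loss $\mu_t(i)$ of arm $i$ changes with the round $t$, and the player is compared with a benchmark that always plays the currently best arm. The difficulty of the problem is measured by the *variation*

$$\mathcal V_T=\sum_{t=2}^T\max_i|\mu_t(i)-\mu_{t-1}(i)|.$$

Besbes, Gur and Zeevi [6] found the optimal regret when a bound on $\mathcal V_T$ is given, and asked what is possible when it is not. Anava and Karnin [2, Theorem 2.4] answered this question for two arms: a player who knows nothing about $\mathcal V_T$ can ensure, with probability at least $1-10/T$, a regret of

$$O\big(\log(T)\,T^{0.82}\mathcal V_T^{0.18}+\log(T)\,T^{0.771}\big).\tag{1}$$

This paper proves that guarantee by a short and direct argument, under the same assumptions.

**Theorem** (Informal). *For two arms, Algorithm 1 takes only $T$ as input and, with probability at least $1-5/T$, has regret $O\big(\sqrt{T\log T}+T^{2/3}(\mathcal V_T\log T)^{1/3}\big)$. In particular, it satisfies (1).*

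The complete proof is in Section 2, and much of the saving comes from using a simpler algorithm. Since [2] states (1) for a particular algorithm, Appendix A separately proves (1) for that algorithm too. This requires a correction to its bin length, without which the bound fails.

### 1.1 Model and Motivation

The horizon $T\ge2$ is known. Before play begins, an adversary fixes the distributions of independent loss vectors $\ell_1,\dots,\ell_T\in[0,1]^2$, with means $\mu_1,\dots,\mu_T$. In round $t$ the player picks $i_t\in\{1,2\}$ and sees only $\ell_t(i_t)$. The regret is

$$\mathcal R_T=\sum_{t=1}^T\Big(\mu_t(i_t)-\min_i\mu_t(i)\Big).$$

An arm that looks bad must be revisited, because it may have improved. A large, brief improvement calls for frequent short visits, while a small, lasting one calls for long visits. Without $\mathcal V_T$, the player does not know which kind to expect.

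### 1.2 Our Techniques

We let the observations decide how long a visit lasts. The player follows one arm, the *leader*, and occasionally opens a *challenge*. During a challenge the arms are played uniformly at random, and a *score* adds up the leader's observed losses minus those of the other arm. The challenge is dropped when its score is no longer positive. If instead the score becomes statistically significant, the leader is replaced.

**Challenges are cheap.** The score estimates how much the player has gained by not following the leader. It never falls below $-1$. So, up to a martingale error, a challenge costs at most $1$ however long it runs.

**A bad leader offers many chances to win.** If the leader is worse during some interval, the score drifts upward there. A walk with steps of size at most $1$ that climbs by $H$ leaves about $H$ integer levels for the last time, each in a different round. A challenge opened in any of these rounds is not dropped within the interval.

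**Example 1.** *Suppose the leader is worse by $\Delta$ for $m\gg\log(T)/\Delta^2$ rounds. Following it costs $m\Delta$, and order $m\Delta$ of these rounds would start a winning challenge. The ratio of the two quantities depends on neither $m$ nor $\Delta$, which is why one opening rate suffices.*

### 1.3 Related Work

Luo et al. [12] improved (1) to $\tilde O(T^{4/5}\mathcal V_T^{1/5}+T^{3/4})$ using epochs, blocks and exploration bins. The shortest earlier argument we know is the Bandit-over-Bandit method of Cheung, Simchi-Levi and Zhu [8], which gives expected regret $\tilde O(T^{3/4}(\mathcal V_T+1)^{1/4})$. It runs EXP3 over a grid of window lengths for sliding-window UCB, so a full proof includes the regret analyses of both algorithms. The proof below uses no regret theorem, and it gives the optimal exponents with high probability.

Those exponents are known. Auer, Gajane and Ortner [3] adapted optimally to an unknown number of changes, and the rate $\tilde O(\sqrt T+T^{2/3}\mathcal V_T^{1/3})$ appears in [7, 14, 16] for any number of arms. These works, like [1], schedule exploration over a geometric grid of lengths. Zhang [17] handles oblivious adversarial losses with subroutines on dyadic intervals. Here Lemma 2.3 takes the place of such schedules.

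Several of our steps are borrowed. From [2] we take the exploration rate $\tau^{-1/2}$ of their noiseless warm-up, the device of drawing all randomness in advance, and the use of Hölder's inequality to sum over blocks. Testing the cumulative gap between the arms against a square-root threshold follows [1, 14]. Cutting time into equal pieces goes back to [6]. Zhang [17] also speaks of challenge rounds, and offsets regret by an observed estimate of the gain over a main learner.

**A word about sequential tests.** A challenge is a sequential test in the manner of Wald [15], abandoned at zero as in Page's CUSUM [13]. Banerjee and Veeravalli [5] suspend sampling when a CUSUM statistic turns negative, and Jia et al. [11] explore an arm until a loss budget is spent. Counting last visits to levels is a classical device for ballot problems and the cycle lemma [9]. We are not aware of an earlier use of it for adapting to unknown variation.

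## 2 Competing with Optimal Sequences

Let $c=\sqrt{6\log T}$, with the natural logarithm, so that $2<c\le3\log T$. Write $x^+=\max\{x,0\}$. An *interval* is a set of consecutive rounds; there are at most $T^2$ nonempty ones. The variation between consecutive rounds of an interval $I$ sums to $\mathcal V_I$.

We use the Hoeffding–Azuma inequality [4, 10]: if $D_1,\dots,D_n$ are martingale differences and each $D_t$ lies in a fixed range of length $b_t$, then for $x>0$,

$$\mathbb P\Big(\sum_t D_t>x\Big)\le\exp\Big(-2x^2\Big/\sum_t b_t^2\Big).\tag{2}$$

For every round $t$, draw in advance a uniform arm $\gamma_t\in\{1,2\}$ and a uniform number $U_t\in[0,1]$. These draws are independent of each other and of the losses. For an arm $a$, whose rival is $3-a$, define

$$X_t(a)=\begin{cases}\ell_t(\gamma_t)&\text{if }\gamma_t=a,\\-\ell_t(\gamma_t)&\text{otherwise,}\end{cases}\qquad g_t(a)=\mathbb E[X_t(a)]=\frac{\mu_t(a)-\mu_t(3-a)}2.$$

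Playing $\gamma_t$ reveals $X_t(a)\in[-1,1]$. The regret of arm $a$ in round $t$ is $2g_t(a)^+$, and $|g_s(a)-g_t(a)|\le\mathcal V_I$ whenever $s,t\in I$.

**Claim 2.1.** *With probability at least $1-2/T$, every arm $a$ and interval $I$ satisfy*
$$\Big|\sum_{t\in I}\big(X_t(a)-g_t(a)\big)\Big|\le c\sqrt{|I|}.$$

*Proof.* Since $X_t(2)=-X_t(1)$, it suffices to consider $a=1$. By (2), each interval fails with probability at most $2e^{-c^2/2}=2T^{-3}$. Take a union bound. $\square$

### 2.1 A Statistical Test for Replacing the Leader

> **TEST (a challenge against arm $a$, opened in round $s$).** Its *score* after round $t\ge s$ is $X_s(a)+\dots+X_t(a)$. It closes at the first $t$ for which one of the following holds:
>
> - the score is at most $0$, in which case it *loses*;
> - the score is at least $2c\sqrt{t-s+1}$, in which case it *wins*.

**Definition 2.2** (winning rounds). *Let $W_a(I)$ be the set of rounds $s\in I$ such that a challenge against $a$ opened in round $s$ would win by the end of the interval $I$.*

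This set depends only on the sequence $X$, whether or not any challenge is actually opened. Clearly $W_a(I)\subseteq W_a(J)$ when $I\subseteq J$.

**Lemma 2.3.** *For every arm $a$ and interval $I$,*
$$\sum_{t\in I}X_t(a)\le|W_a(I)|+2c\sqrt{|I|}.$$

*Proof.* Let $I=\{u+1,\dots,v\}$ and $S_t=X_{u+1}(a)+\dots+X_t(a)$, with $S_u=0$. Take any integer $k$ with $0\le k\le S_v-2c\sqrt{|I|}$. Let $s-1$ be the last time in $\{u,\dots,v\}$ at which $S$ is at most $k$. Since $S_u\le k<S_v$, this time exists and $s\in I$.

A challenge opened in round $s$ has score $S_t-S_{s-1}\ge S_t-k$. This is positive for all $s\le t\le v$, and is at least $2c\sqrt{|I|}$ at $t=v$. Hence $s\in W_a(I)$.

Moreover $k<S_s\le S_{s-1}+1\le k+1$, so different values of $k$ give different rounds $s$. There are at least $S_v-2c\sqrt{|I|}$ values of $k$. $\square$

**Claim 2.4.** *With probability at least $1-2/T$, the following holds for every arm $a$ and nonempty interval $I$. If $U_s>c/\sqrt{|I|}$ for all $s\in W_a(I)$, then $|W_a(I)|\le\frac c2\sqrt{|I|}$.*

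*Proof.* Condition on $X$. This fixes $W_a(I)$ and leaves the $U_s$ independent and uniform. If $|W_a(I)|>\frac c2\sqrt{|I|}$, the hypothesis has probability at most $\exp(-c|W_a(I)|/\sqrt{|I|})\le e^{-c^2/2}=T^{-3}$. Take a union bound over $a$ and $I$. $\square$

### 2.2 Algorithm and Analysis

The algorithm splits time into blocks $B_1,\dots,B_N$, starting a new one whenever a challenge wins. Several challenges may be open at once.

> **Algorithm 1.** The leader is arm 1 in odd blocks and arm 2 in even blocks. In round $t$, the $\tau$-th round of its block:
>
> 1. If $U_t\le c/\sqrt\tau$, open a new challenge against the leader.
> 2. If no challenge is open, play the leader. Otherwise play $\gamma_t$ and update all open challenges.
> 3. If a challenge wins, close all challenges and end the block.

**Theorem 2.5.** *With probability at least $1-5/T$, the regret of Algorithm 1 satisfies*
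$$\mathcal R_T\le23c\sqrt T+18(cT)^{2/3}\mathcal V_T^{1/3}\le69\log(T)\big(T^{0.771}+T^{0.82}\mathcal V_T^{0.18}\big).$$

*Proof.* Let $a_t$ be the leader in round $t$, and let $Q=\sum_j\sqrt{|B_j|}$. We have

$$\mathcal R_T=\underbrace{\sum_t\big(\mu_t(i_t)-\mu_t(a_t)\big)}_{\text{(a) cost of the challenges}}+\underbrace{\sum_t2g_t(a_t)^+}_{\text{(b) regret of the leaders}}.$$

We bound both parts in terms of $Q$, and then bound $Q$.

**Analysis of part (a).** Let $O_t$ indicate that a challenge is opened in round $t$, and let $p_t=\min\{1,c/\sqrt\tau\}$ be its probability given the past. Let $Y_t=X_t(a_t)$ if some challenge is open in step 2, and $Y_t=0$ otherwise.

Consider the highest score $M_t$ among the challenges still open after round $t$, with $M_t=0$ if there are none. If no challenge closes in round $t$, then $M_t=M_{t-1}+Y_t$. Otherwise $M_t\le(M_{t-1}+Y_t)^+\le M_{t-1}+Y_t+1$. Each challenge closes at most once, so

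$$0\le M_T\le\sum_t(Y_t+O_t).$$

Now set $D_t=\mu_t(i_t)-\mu_t(a_t)+Y_t+O_t-p_t\in[-3,3]$, and condition on the past and on $U_t$. If a challenge is open, then $\mu_t(i_t)-\mu_t(a_t)$ has mean $-g_t(a_t)$ and $Y_t$ has mean $g_t(a_t)$. Otherwise both are zero. As $O_t-p_t$ has mean zero given the past, the $D_t$ are martingale differences. By (2), with probability at least $1-T^{-3}$,

$$\text{(a)}\le\sum_tD_t+\sum_tp_t\le3c\sqrt T+2cQ.\tag{3}$$

From now on assume (3) and the events of Claims 2.1 and 2.4. Together they hold with probability at least $1-5/T$.

**Analysis of part (b).** Fix a block $B$ with leader $a$, and let $B'$ be $B$ without its last round. No $s\in W_a(B')$ has $U_s\le c/\sqrt{|B'|}$, since a challenge would then have been opened in round $s$ and would have ended the block within $B'$. Claim 2.4 therefore gives $|W_a(B')|\le\frac c2\sqrt{|B|}$.

Fix an integer $h\ge1$ and cut $B'$ into consecutive pieces of length $h$, the last possibly shorter. If $g_t(a)>0$ throughout a piece $I$, then Claim 2.1 and Lemma 2.3 give

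$$\sum_{t\in I}g_t(a)^+\le\sum_{t\in I}X_t(a)+c\sqrt{|I|}\le|W_a(I)|+3c\sqrt{|I|}.$$

Otherwise $g_t(a)\le0$ in some round of $I$. Then $g_t(a)\le\mathcal V_I$ in the other rounds, and $\sum_{t\in I}g_t(a)^+\le(h-1)\mathcal V_I$.

The sets $W_a(I)$ are disjoint subsets of $W_a(B')$, and $\sum_I\sqrt{|I|}\le|B|/\sqrt h+\sqrt{|B|}$. The last round of $B$ costs at most $1\le c\sqrt{|B|}$. Hence

$$\sum_{t\in B}2g_t(a)^+\le8c\sqrt{|B|}+\frac{6c|B|}{\sqrt h}+2(h-1)\mathcal V_B.$$

Sum over the blocks and take $h=\lceil(cT/\mathcal V_T)^{2/3}\rceil$, or let $h\to\infty$ if $\mathcal V_T=0$. This gives

$$\text{(b)}\le8cQ+8(cT)^{2/3}\mathcal V_T^{1/3}.\tag{4}$$

**Summing over the blocks.** Each block $B_j$ with $j<N$ ends with a win against its leader $a$. On the interval $I\subseteq B_j$ of the winning challenge, Claim 2.1 gives $\sum_{t\in I}g_t(a)\ge c\sqrt{|I|}$. So some round $t_j\in B_j$ has $g_{t_j}(a)\ge c|B_j|^{-1/2}$.

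Leaders alternate, so for $1<j<N$ the same arm has $g_{t_{j-1}}(a)<0$. The variation between $t_{j-1}$ and $t_j$ is thus at least $c|B_j|^{-1/2}$, and $\sum_{1<j<N}|B_j|^{-1/2}\le\mathcal V_T/c$. Separating the first and last blocks and applying Hölder's inequality,

$$Q\le2\sqrt T+\sum_{1<j<N}|B_j|^{2/3}\big(|B_j|^{-1/2}\big)^{1/3}\le2\sqrt T+T^{2/3}(\mathcal V_T/c)^{1/3}.$$

Substituting this into (3) and (4) proves the first inequality of the theorem. The second follows from $c^{2/3}\le c\le3\log T$ and $(\mathcal V_T/T)^{1/3}\le(\mathcal V_T/T)^{0.18}$, which holds because $\mathcal V_T\le T$. $\square$

## A Analysis of the Algorithm of Anava and Karnin

This appendix is not needed for Theorem 2.5. It follows the plan of [2], but replaces their analysis of the two tests and of flat bins by the equal pieces used in part (b).

Let $r=\sqrt{\log T}$, $C=16(\sqrt{10}+2)^2$, $\lambda=(\sqrt{37}-5)/2$ and $Z_t(i)=2\ell_t(i)\mathbf 1\{\gamma_t=i\}$. Write $\bar f_I$ for the average of a sequence $f$ over $I$, and $\varepsilon(I,J)=(|I|^{-1}+|J\setminus I|^{-1})^{1/2}$. We omit the arm when it is clear. With $\theta=1/2$ and the test thresholds used in [2, Appendix B], a block of their algorithm runs as follows.

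- **Exploration.** Play $\gamma_t$, and let $E$ be the rounds of the block so far. Test 2 ends the block if $|\bar Z_I-\bar Z_{E\setminus I}|>(\sqrt{10}+1)r\,\varepsilon(I,E)$ for some arm and some interval $I\subsetneq E$ with $|I|\ge2$. Otherwise, if $\Delta=|\bar Z_E(1)-\bar Z_E(2)|\ge Cr^2|E|^{-\lambda/2}$, freeze $E$ and $\Delta$ and start exploiting. Let $a$ be the arm with the smaller $\bar Z_E$.
- **Exploitation.** Play in bins of $n$ rounds, one arm per bin. In bin $m$ this arm is uniformly random with probability $m^{-1/2}$, and is $a$ otherwise. After each bin, Test 1 ends the block if the arm played has $|\bar\ell_I-\bar Z_E|>(\sqrt{2.5}+2)r|I|^{-1/2}$ on some interval $I$ of the bin with $|I|\ge2$.

The bin length printed in [2] is $4/\Delta^2$. We use $n=\lceil Cr^2/\Delta^2\rceil$, which is what the argument of their Lemma C.6 needs. Remark A.2 shows that the printed value fails.

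**Theorem A.1.** *With this bin length, the algorithm of [2] satisfies (1) with probability at least $1-8/T$.*

*Proof.* Since $Cr^2|E|^{-\lambda/2}\le\Delta\le2$, we have $2\le n\le2Cr^2/\Delta^2\le|E|^\lambda/10$.

**The good event.** For a given arm and given intervals (with $I\subsetneq J$ in the last inequality), (2) shows that each of the following fails with probability at most $2T^{-5}$:

$$|\bar\ell_I-\bar\mu_I|\le\sqrt{2.5}\,r|I|^{-1/2},\qquad|\bar Z_I-\bar\mu_I|\le\sqrt{10}\,r|I|^{-1/2},$$
$$|\bar Z_I-\bar Z_{J\setminus I}-\bar\mu_I+\bar\mu_{J\setminus I}|\le\sqrt{10}\,r\,\varepsilon(I,J).$$

So all of them hold, except with probability $8T^{-3}+4/T\le6/T$.

Condition on all $\ell_t$ and $\gamma_t$, and draw the bin choices in advance for each possible starting round of a block. The starting round determines $E$, $a$ and the bins. Call a bin *alarming* if Test 1 would fire on it for at least one arm.

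In each of the first $m$ bins, each arm has probability at least $1/(2\sqrt m)$. So if $6r^2\sqrt m$ or more of these bins are alarming, the block survives them with probability at most $T^{-3}$. By (2), the probability that more than $(2+2r)\sqrt m$ of them use a random arm is also at most $T^{-3}$. Excluding both events for all starting rounds and all $m$ costs $2/T$.

**The regret of a block $B$.** Set aside the last exploration round. If $B$ reaches exploitation, also set aside its last bin, its alarming bins and its bins with a random arm. The block survives at most $|B|/n$ bins, so the bins set aside contain $O(r^2\sqrt{n|B|})=O(r^2|B|^{(1+\lambda)/2})$ rounds.

Cut the rest $E'$ of the exploration phase, and each remaining bin, into pieces of length $h$ as in part (b). A piece $I$ on which $g_t(1)$ vanishes or changes sign costs at most $2h\mathcal V_I$. On every other piece, one arm is better throughout. There are two cases.

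*The piece lies in $E'$.* Neither exit condition held at the end of $E'$. The silence of Test 2 and the identity $\bar Z_I-\bar Z_{E'}=\frac{|E'\setminus I|}{|E'|}(\bar Z_I-\bar Z_{E'\setminus I})$ give $|\bar\mu_I-\bar Z_{E'}|=O(r|I|^{-1/2})$ for both arms. (For $|I|=1$ or $I=E'$ this bound is immediate.) The piece therefore costs at most

$$|I|\,|\bar\mu_I(1)-\bar\mu_I(2)|\le Cr^2|E'|^{-\lambda/2}|I|+O\big(r\sqrt{|I|}\big).$$

These costs sum to $O(r^2|B|^{1-\lambda/2}+r|B|/\sqrt h)$.

*The piece lies in a remaining bin.* It costs $|I|(\bar\mu_I(a)-\bar\mu_I(3-a))^+$. The bin is not alarming, so for $|I|\ge2$,

$$\bar\mu_I(a)-\bar\mu_I(3-a)\le-\Delta+\tfrac12\sqrt C\,r|I|^{-1/2}.$$

If $n\le h$, the piece is the whole bin and the right side is negative. Otherwise the bin has at most $2n/h$ pieces, and each one in this case costs $O(r\sqrt h)$.

In total, the regret in $B$ is

$$O\big(r^2|B|^\beta+r|B|/\sqrt h+h\mathcal V_B\big),\tag{5}$$

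where $\beta=(1+\lambda)/2$ if $B$ reaches exploitation and $\beta=1-\lambda/2$ otherwise. Note that $1-\lambda/2<(1+\lambda)/2<0.771$.

**Summing over the blocks.** If Test 2 ends $B$, then $\mathcal V_B\ge|\bar\mu_I-\bar\mu_{E\setminus I}|\ge r|B|^{-1/2}$. If Test 1 ends $B$, then

$$\mathcal V_B\ge|\bar\mu_I-\bar\mu_E|\ge\frac{2r}{\sqrt n}-\frac{\sqrt{10}\,r}{\sqrt{|E|}}\ge\frac r{\sqrt n}\ge r|B|^{-\lambda/2}.$$

Put $\alpha=\lambda/3=(1-\lambda)/(2+\lambda)>0.18$. In both cases $|B|^\beta\le|B|^{1-\alpha}(\mathcal V_B/r)^\alpha$. Separating the last block and applying Hölder's inequality gives $\sum_B|B|^\beta=O(T^{0.771}+T^{1-\alpha}\mathcal V_T^\alpha)$.

Take $h=\lceil(T/\mathcal V_T)^{2/3}\rceil$, or $h=T$ if $\mathcal V_T=0$. The other terms of (5) then sum to $O(r\sqrt T+rT^{2/3}\mathcal V_T^{1/3})$. As $\mathcal V_T\le T$, this proves (1). $\square$

**Remark A.2.** Suppose $n=4/\Delta^2$. Let the losses be $(0,1)$ in the first half of the game and $(1,0)$ in the second, so that $\mathcal V_T=1$. For large $T$, on the concentration event above, the first exploration phase ends after polylogarithmically many rounds with $a=1$ and $\Delta\ge1/2$. Then $n\le16$, so the threshold of Test 1 exceeds $r/2>2$ and the test never fires. With high probability arm 1 is played in almost all of the second half, and the regret is linear.

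## B Discussion and Conclusion

Closing a challenge at zero does two jobs. It caps the cost of exploration, and it makes the chance of replacing a leader grow with the regret that the leader causes. The resulting bound matches the lower bound of [6] up to logarithmic factors. The argument relies on an oblivious adversary, because Claim 2.4 needs the winning rounds to be independent of the numbers $U_t$. Like the theorem of [2], it treats two arms. We leave open whether challenges give an equally short proof for $k$ arms with the optimal dependence on $k$.
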